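# The Round Complexity of Parallel Block Coordinate Minimization, with Application to Group Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many parallel rounds of exact block minimization are needed to minimize a smooth and strongly convex function with $n$ variable blocks and condition number $\kappa$. Calafiore proved that his parallel method with backtracking reaches relative accuracy $\varepsilon$ in $O(n\kappa\log(1/\varepsilon))$ rounds. We prove that, in high dimension, the complexity is $\Theta(\kappa\min\{n,\kappa\}\log(1/\varepsilon))$, for every $n\ge2$ and every $\kappa$ above an absolute constant. The same method attains the upper bound, also in the presence of a nonsmooth separable term. The lower bound holds for all deterministic or randomized methods that use block minimizers and function values, however many blocks and points they process in a round. Thus the factor $n$ is unavoidable up to $n$ of order $\kappa$, and beyond that threshold the complexity saturates at order $\kappa^2$. For quadratic functions, the factor $\kappa\min\{n,\kappa\}$ is replaced by its square root. Consequences for the group Lasso, group Ridge regression and group Elastic Net are discussed.

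**Keywords:** Block coordinate minimization, Parallel methods, Oracle complexity, Lower bounds, Group Lasso, Ridge regression.

## 1 Introduction

Block coordinate minimization (CM) methods approach the minimum of a function $f(x_1,\dots,x_n)$ by repeatedly solving subproblems of the form

$$\xi_i(x)\in\arg\min_t f(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_n). \tag{1}$$

Unlike coordinate descent methods, they need no derivatives and no Lipschitz constants. A serial CM method solves one subproblem at a time. A parallel CM method assigns many subproblems to different workers and then combines their answers, for instance through the update

$$x(k+1)=x(k)+s_k\big(\xi(x(k))-x(k)\big). \tag{2}$$

Calafiore [3] proposed a backtracking rule for the step size $s_k$. His main rate result [3, Proposition 4] shows that, for smooth and strongly convex $f$ with condition number $\kappa$, each iteration multiplies the objective error by at most $1-1/(n\kappa)$. One minimization over a single random block gives the same factor in expectation (cf. [18]). This guarantee therefore shows no benefit from the $n$ workers, and it is natural to ask whether a better analysis, or a better way of combining the answers, would show one.

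Iteration (2) has also been studied as a subspace correction, or additive Schwarz, method. Rates for smooth and composite problems are given in [20, 16], and related randomized results in [10]. Park [17] analyzes backtracking with the same acceptance test as [3], and expresses the rate through the accepted step sizes; without sparsity in the coupling, the guaranteed step is again $1/n$. Convergence of damped best-response schemes with a step proportional to the ratio between strong convexity and smoothness is proved in [19]. For quadratic functions, (2) is a Jacobi-preconditioned iteration. In the scalar case, Jacobi scaling gives a condition number at most $n$ times the optimal one [22], and at most its square, which is tight [9]. Accelerated methods that include exact block minimizations are developed in [6, 7], but they also use gradients.

Much less is known about lower bounds. Arjevani and Shamir [1] treat oblivious methods with exact coordinate steps by means of quadratic instances, and their bounds grow as $\sqrt\kappa$. Lower bounds on parallel rounds, such as [2, 5, 23], concern local or proximal oracles. They do not apply to (1), which is a global operation without regularization.

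In this paper we determine the optimal number of rounds for the whole range of $n$. With

$$\chi\doteq\kappa\min\{n,\kappa\}, \tag{3}$$

we prove that order $\chi\log(1/\varepsilon)$ rounds are sufficient and, in high dimension, necessary. Sufficiency follows from a short analysis of the method of [3], built on the known ideas just recalled. It improves the rate of [3] by a factor of order $n/\kappa$ when $n>\kappa$. Necessity is the main contribution. It shows that no use of momentum, memory, randomization or additional workers can improve on this method by more than a constant factor in the worst case. In particular, with $n\ge\kappa$ blocks, exact block minimization needs order $\kappa^2$ rounds to do what order $\sqrt\kappa$ gradient evaluations do [14].

Section 2 sets the assumptions and the computational model, and Section 3 proves the upper bound. Section 4 builds a worst-case function, from which Section 5 derives the main result, Proposition 8. Section 6 treats regression problems and quadratic functions, and Section 7 concludes.

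## 2 Setup and preliminaries

We use the notation of [3]. The variable $x\in\mathbb R^N$ has blocks $x_i\in\mathbb R^{n_i}$, $i=1,\dots,n$, and $E_i$ is the matrix that embeds the $i$-th block in $\mathbb R^N$. For $x\in\operatorname{dom}f$, we let

$$v_i\doteq\xi_i(x)-x_i,\qquad \Delta_i\doteq f(x)-f(x+E_iv_i),\qquad \Delta\doteq\sum_i\Delta_i .$$

### 2.1 Smooth plus separable structure

**Assumption 1** *The objective is $f=\psi+\phi$, where $\psi$ is convex with $M$-Lipschitz gradient, and $\phi(x)=\sum_i\varphi_i(x_i)$ with $\varphi_i$ closed, proper and convex. The minimum $f^*$ and the minima in (1) are attained.*

We denote by $m_b\ge0$ a modulus of strong convexity of $\psi$ in each single block, the other blocks being fixed.

**Assumption 2** *Assumption 1 holds, and $\psi$ is strongly convex with modulus $m>0$.*

Under Assumption 2 we set $\kappa\doteq M/m$ and take $m_b\ge m$. The class of functions satisfying Assumption 2 with $\phi=0$ is denoted by $\mathcal F(m,M)$.

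### 2.2 Parallel CM methods

**Definition 1** A *parallel CM method* knows $m$, $M$ and the block dimensions, starts from $x(0)=0$, and accesses $f$ through two kinds of calls. A *value call* at $x$ returns $f(x)$. A *block call* at $(x,i)$ returns $\xi_i(x)$. A *round* is a batch of block calls, all specified before any of them is answered. Value calls may be made adaptively before, between and after the rounds, and do not count as rounds. All queries, and the output $\hat x$, are arbitrary measurable functions of earlier answers and of a random seed.

The calls of a round may use different points, and no span condition is imposed. The total number of calls is bounded by an integer $n_c$. This integer is arbitrary, but it may not grow with the block dimensions, since otherwise value calls alone would solve the problem.

## 3 Rate of convergence of the parallel method

With uniform weights, an iteration of the method in [3, Section 3.2.2] proceeds as follows, for a fixed $\beta\in(0,1)$.

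1. At the current point $x$, compute $v_i$ and $\Delta_i$ for all $i$, and set $s\leftarrow1$.
2. If $s<1/n$, set $s\leftarrow1/n$ and go to step 4.
3. If the test
$$f(x+sv)\le f(x)-s\Delta \tag{4}$$
fails, set $s\leftarrow\beta s$ and go to step 2.
4. Set $x\leftarrow x+sv$.

Each iteration uses one round.

**Proposition 1** *Under Assumption 1, the accepted step satisfies (4) and $s\ge\max\{1/n,\ \beta m_b/M\}$.*

**Proof.** By Jensen's inequality, (4) holds for $s=1/n$. Block strong convexity gives

$$\nabla_i\psi(x)^\top v_i+\varphi_i(x_i+v_i)-\varphi_i(x_i)\le-\Delta_i-\frac{m_b}2\|v_i\|_2^2 .$$

Summing over $i$, and using smoothness of $\psi$ and convexity of $\phi$, we obtain for $s\in[0,1]$

$$f(x+sv)\le f(x)-s\Delta-\frac s2(m_b-Ms)\|v\|_2^2 .$$

Hence only steps larger than $m_b/M$ can be rejected, and the claim follows. $\square$

**Proposition 2** *Let $x(k)$ be the iterates of the method, with $x(0)\in\operatorname{dom}f$. Then $f(x(k))-f^*\le c^k(f(x(0))-f^*)$ in each of the following cases.*

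*(a) Assumption 2 holds, and*
$$c=1-\frac1\kappa\max\Big\{\frac1n,\frac{\beta m_b}M\Big\}\le1-\frac\beta\chi .$$

*(b) Assumption 1 holds; for some $\mu\in(0,2M]$, we have $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ whenever $f(x)\le f(x(0))$; and*
$$c=1-\frac\mu{4M}\max\Big\{\frac1n,\frac{\beta m_b}M\Big\}.$$

**Proof.** We bound $\Delta$ by an argument that is standard for coordinate descent [18]. Put $m=0$ in case (b). For any $h$, compare $\xi_i(x)$ with $x_i+h_i$ and sum over $i$:

$$-\Delta\le\nabla\psi(x)^\top h+\phi(x+h)-\phi(x)+\frac M2\|h\|_2^2\le f(x+h)-f(x)+\frac{M-m}2\|h\|_2^2 .$$

Take $h=t(x^*-x)$, where $x^*$ is the minimizer nearest to $x$ and $t\in[0,1]$. This gives

$$\Delta\ge t\,(f(x)-f^*)-\frac t2(Mt-m)\|x-x^*\|_2^2 .$$

In case (a), $t=m/M$ yields $\Delta\ge(f(x)-f^*)/\kappa$. In case (b), $t=\mu/(2M)$ yields $\Delta\ge\frac{\mu}{4M}(f(x)-f^*)$. Proposition 1 completes the proof. $\square$

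These proofs use the constants only on the product of the block projections of the initial sublevel set. They thus cover the twice differentiable and strongly convex functions on $\mathbb R^N$ considered in [3], with $M$ taken on that compact set.

## 4 A worst-case function

We construct a function whose exact block minimizers reveal only one new coordinate per round, while its minimizer decays over order $\chi$ coordinates. Revealing coordinates one at a time is the classical idea of [13, 14], and shift operators serve this purpose for fixed-point iterations in [15]. The difficulty here is that the gradient must not have the same property, since an accelerated gradient method would then contradict the bound.

Informally, we start from a quadratic in which moving all blocks together is much more expensive than moving one. We then modify it so that the exact minimizer over a block is obtained by taking a nearly best convex combination of the other blocks and making one short step from it.

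Throughout the section we fix integers $n\ge2$ and $k\ge1$, a number $\rho\in(0,1/2]$, and

$$\omega\doteq\min\Big\{1+\frac n{400},\ \frac1\rho\Big\},\qquad\delta\doteq\frac\rho\omega,\qquad q\doteq1-\delta,\qquad\tau\doteq10^{-5}\rho .$$

Note that $\tau\omega\le10^{-5}$. No attempt is made to optimize numerical constants.

### 4.1 Two operators

**Proposition 3** *There exist an inner product space $X$ of dimension at most $k+2$, subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_k$ of $X$, a nonzero $a\in X$, a symmetric operator $A$ and an operator $K$ such that, with $H\doteq I+A^{-1}$:*

*(a) $\omega^{-1}I\preceq A\preceq(4\omega-3)I$;*

*(b) $\langle r,Kr\rangle\ge20\|Kr\|^2+10\tau\langle r,Hr\rangle$ for all $r$;*

*(c) $KV_l+KAV_l\subseteq V_{l+1}$ for $l<k$, and $KAa\in V_1$;*

*(d) $\langle a,Aa\rangle\le4\|a\|^2/\omega$, and $\|a-v\|\ge q^k\|a\|$ for all $v\in V_k$.*

**Proof.** We first work in $\ell^2$, with standard basis $e_1,e_2,\dots$, shift $Se_l=e_{l+1}$, and $V_l=\operatorname{span}(e_1,\dots,e_l)$. Let $p=1-\rho$, so that $\rho\le1-pq\le2\rho$, and define

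$$D=I-pS,\qquad R=(I-qS)^{-1},\qquad\Gamma=D^{-1}R^{-1},\qquad G=I+\frac\rho4(R^\top-I),$$

$$A=\omega\Gamma\Gamma^\top,\qquad K_0=GD,\qquad K=K_0/200,\qquad a=Re_1=(1,q,q^2,\dots).$$

(a) We have $\Gamma=I-(\rho-\delta)SD^{-1}$ and $\Gamma^{-1}=I+(\rho-\delta)SR$. Since $\|D^{-1}\|\le1/\rho$ and $\|R\|\le1/\delta$, it follows that $\|\Gamma\|\le2-1/\omega$ and $\|\Gamma^{-1}\|\le\omega$. This gives (a), because $\omega(2-1/\omega)^2\le4\omega-3$.

(b) Substituting $r=(I-qS)w$, or $r=(I-qS^\top)w$, shows that

$$\langle r,Rr\rangle\ge\delta\max\{\|Rr\|^2,\|R^\top r\|^2\}. \tag{5}$$

Consequently,

$$\langle r,Hr\rangle=\|r\|^2+\frac{\|\Gamma^{-1}r\|^2}\omega\le3\|r\|^2+2\rho\delta\|Rr\|^2\le3\|r\|^2+2\rho\langle r,Rr\rangle .$$

From $R^\top-I=qR^\top S^\top$ and $S^\top S=I$ we get

$$K_0=D-\frac\rho4I+\frac\rho4(1-pq)R^\top .$$

Also, $\langle r,Dr\rangle=\frac12\|Dr\|^2+\frac12(1-p^2)\|r\|^2$ and $1-p^2\ge\rho$. Therefore

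$$\langle r,K_0r\rangle\ge\frac12\|Dr\|^2+\frac\rho4\|r\|^2+\frac{\rho^2}4\langle r,Rr\rangle\ge\frac\rho{12}\langle r,Hr\rangle. \tag{6}$$

Next, $\|K_0r\|\le\|Dr\|+\frac\rho4\|r\|+\frac{\rho^2}2\|R^\top r\|$. The Cauchy–Schwarz inequality, with (5) and the first inequality in (6), gives

$$\|K_0r\|^2\le\Big(2+\frac\rho4+\frac{\rho^2}\delta\Big)\langle r,K_0r\rangle\le4\langle r,K_0r\rangle,$$

since $\rho^2/\delta=\rho\omega\le1$. Thus $\langle r,Kr\rangle$ is at least $50\|Kr\|^2$ and at least $40\tau\langle r,Hr\rangle$. Averaging the two bounds gives (b).

(c) The operators $G$ and $\Gamma^\top$ are power series in $S^\top$, so they preserve every $V_l$. The inclusions follow from $K_0=GD$ and $K_0A=\omega G(I-qS)\Gamma^\top$. Since $S^\top a=qa$, we have $\Gamma^\top a=\frac{1-q^2}{1-pq}\,a$. Together with $(I-qS)a=e_1$, this gives $KAa\in V_1$.

(d) We have $\langle a,Aa\rangle=\omega\|\Gamma^\top a\|^2\le\omega(2\delta/\rho)^2\|a\|^2=4\|a\|^2/\omega$. The part of $a$ beyond coordinate $k$ has norm $q^k\|a\|$.

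Finally, let $X=V_k+\operatorname{span}(a,D^{-1}e_1)$, and replace $A,K$ by their compressions $P_XA|_X$, $P_XK|_X$, where $P_X$ is the orthogonal projector onto $X$. Properties (a) and (d) persist. So does (b), because for $r\in X$ compression preserves $\langle r,Kr\rangle$ and can only decrease $\|Kr\|$ and $\langle r,A^{-1}r\rangle=\max_v(2\langle r,v\rangle-\langle v,Av\rangle)$. The original $A$ maps $V_{k-1}+\operatorname{span}(a)$ into $D^{-1}V_k\subseteq X$, so (c) persists as well. $\square$

Each block will range over $\mathcal Y\doteq X^J$, where the integer $J$ is chosen in Section 5. Operators act on each of the $J$ copies separately, so (a) and (b) hold on $\mathcal Y$. Besides $\|\cdot\|$, we use the mutually dual norms

$$|v|^2\doteq\langle v,H^{-1}v\rangle,\qquad|v|_*^2\doteq\langle v,Hv\rangle,$$

and we write $|x|^2=\sum_j|x_j|^2$ for $x\in\mathcal Y^n$. *The Euclidean norm of the minimization problem is $|\cdot|$.* From (a),

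$$|v|^2\le\|v\|^2\le2\omega|v|^2,\qquad|v|^2\le\langle v,Av\rangle\le4\omega|v|^2,\qquad H\preceq2\omega I. \tag{7}$$

From (b), $\|K\|\le1/20$. We further set

$$\nu\doteq n-\tfrac32\ge\frac n4,\qquad B\doteq\frac{A-I}\nu,\qquad\text{so that}\qquad\|B\|\le\frac{4(\omega-1)}\nu\le\frac1{25}.$$

### 4.2 A family of quadratic forms

Let $\Pi_i$ be the set of probability vectors $\pi\in\mathbb R^n$ with $\pi_i=0$. Given $i$, $\pi\in\Pi_i$ and $x\in\mathcal Y^n$, define

$$y=x_i,\quad z=\sum_j\pi_jx_j,\quad t=\sum_jx_j-y-\frac z2,\quad r=z+Bt,\quad\zeta=y-z+Kr, \tag{8}$$

and

$$Q_{i,\pi}(x)\doteq\sum_j\|x_j\|^2-\|y\|^2-\frac12\|z\|^2+\langle t,Bt\rangle-\tau\|\pi\|_2^2\,|r|_*^2+\frac1{24}\|\zeta\|^2 . \tag{9}$$

This is a quadratic form in $x$, and it depends on $x_i$ only through its last term. The point $u\doteq t/\nu$ is an affine combination of the blocks $x_j$, $j\ne i$, and

$$r=(z-u)+Au. \tag{10}$$

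**Proposition 4** *For all $i$, $\pi\in\Pi_i$, $x\in\mathcal Y^n$ and $v\in\mathcal Y$,*
$$Q_{i,\pi}(x)\ge\frac{|x|^2}{96},\qquad Q_{i,\pi}(v,\dots,v)\le2n\langle v,Av\rangle .$$

**Proof.** Let $\Omega=\sum_{j\ne i}\|x_j-u\|^2+\nu\langle u,Au\rangle$. The first four terms of (9) add up to $\Omega-\frac12\|z-u\|^2$, and $\|z-u\|^2\le\sum_{j\ne i}\|x_j-u\|^2$. Since $A\preceq(1+\nu/25)I\preceq3\nu I$, equation (10) and the Cauchy–Schwarz inequality give $\|r\|^2\le4\Omega$. Hence $\tau|r|_*^2\le8\tau\omega\Omega\le\Omega/4$, and

$$\frac\Omega4+\frac{\|\zeta\|^2}{24}\le Q_{i,\pi}(x)\le\Omega+\frac{\|\zeta\|^2}{24}.$$

Moreover, $\|x_i-u\|=\|\zeta+(z-u)-Kr\|\le\|\zeta\|+2\sqrt\Omega$. By (7) and $n\le4\nu$,

$$|x|^2\le2\sum_j\|x_j-u\|^2+2n\langle u,Au\rangle\le4\|\zeta\|^2+24\Omega\le96\,Q_{i,\pi}(x).$$

If all blocks equal $v$, then $\Omega=\nu\langle v,Av\rangle$ and $\|\zeta\|^2=\|Kr\|^2\le\Omega$, which gives the second claim. $\square$

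The next result is the key step. Whatever the other blocks are, a suitable choice of block $i$ makes one form dominate all the others, with a margin that will survive smoothing. Let $L\doteq6/\tau$.

**Proposition 5** *Fix $i$ and the blocks $x_j$, $j\ne i$. Let $\pi$ maximize over $\Pi_i$ the expression (9) without its last term, and set $x_i=z-Kr$. Then there is a linear functional $\ell(h)$, not depending on $h_i$, such that*

$$Q_{l,\pi'}(x+h)\le Q_{i,\pi}(x)+\ell(h)+L|h|^2\qquad\text{for all }l,\ \pi'\in\Pi_l,\ h\in\mathcal Y^n. \tag{11}$$

**Proof.** *Expansion.* Unprimed quantities refer to $(i,\pi,x)$, and primed ones to $(l,\pi',x+h)$. Write $d_y=y'-y$, and similarly $d_z,d_t,d_r,d_\pi$. With $\sigma=\sum_jh_j$,

$$d_y=x_l-x_i+h_l,\qquad d_z=\sum_j\pi'_j(x_j-z+h_j),\qquad d_t=\sigma-d_y-\frac{d_z}2,\qquad d_r=d_z+Bd_t .$$

Define

$$\gamma=\tau|r|_*^2,\qquad w=2\tau\|\pi\|_2^2Hr,\qquad g=r+w-\tfrac12Bw,\qquad b=2(Kr+w).$$

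By (7), $\|w\|^2\le8\tau\omega\gamma$ and $|g|_*\le|r|_*+2\sqrt{2\omega}\,\|w\|\le(1+8\tau\omega)|r|_*$. In particular,

$$\|w\|^2\le\gamma/17,\qquad|g|_*^2\le2\gamma/\tau. \tag{12}$$

Since $|r'|_*^2\ge|r|_*^2+2\langle Hr,d_r\rangle$ and $\big|\|\pi'\|_2^2-\|\pi\|_2^2\big|\le2\|d_\pi\|_2$, we have

$$\begin{aligned}\tau\|\pi'\|_2^2|r'|_*^2-\tau\|\pi\|_2^2|r|_*^2&\ge2\gamma\,\pi^\top d_\pi+\gamma\|d_\pi\|_2^2+\langle w,d_r\rangle-4\tau\|d_\pi\|_2|r|_*|d_r|_*\\&\ge2\gamma\,\pi^\top d_\pi+\langle w,d_r\rangle+\frac\gamma2\|d_\pi\|_2^2-8\tau|d_r|_*^2 .\end{aligned}$$

We expand the other terms of (9) exactly, using $\zeta=0$ and $y+Bt=r-Kr$. The result is

$$Q_{l,\pi'}(x+h)-Q_{i,\pi}(x)\le\Lambda_1+\Lambda_2-\frac\gamma2\|d_\pi\|_2^2, \tag{13}$$

where $\Lambda_1$ collects exactly the first-order terms:

$$\begin{aligned}\Lambda_1&=2\sum_j\langle x_j+Bt,h_j\rangle-\langle Bw,\sigma\rangle-\langle2g-b,d_y\rangle-\langle g,d_z\rangle-2\gamma\,\pi^\top d_\pi,\\ \Lambda_2&=\sum_j\|h_j\|^2-\|d_y\|^2-\frac12\|d_z\|^2+\langle d_t,Bd_t\rangle+\frac1{24}\|d_y-d_z+Kd_r\|^2+8\tau|d_r|_*^2 .\end{aligned}$$

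*Second-order terms.* Let $B_+=(B^2)^{1/2}$, $\theta=\|d_y\|^2+\|d_z\|^2$ and $\theta_B=\langle d_t,B_+d_t\rangle$. Since $B_+\preceq(A+I)/\nu$ and $|\sigma|^2\le n|h|^2$, (7) gives $\langle\sigma,B_+\sigma\rangle\le24\omega|h|^2$. Using also $\|B_+\|\le1/25$ and $\|d_y+d_z/2\|^2\le\frac54\theta$, we get

$$\langle d_t,Bd_t\rangle\le\theta_B\le48\omega|h|^2+\frac\theta{10},\qquad\|d_r\|^2\le2\theta+2\theta_B .$$

The last two terms of $\Lambda_2$ add up to at most

$$\frac18\Big(\theta+\frac{\|d_r\|^2}{400}\Big)+16\tau\omega\|d_r\|^2\le\frac\theta8+10^{-3}(\theta+\theta_B).$$

Hence

$$\Lambda_2\le2\omega|h|^2-\frac\theta2+\theta_B+\frac\theta8+10^{-3}(\theta+\theta_B)\le51\omega|h|^2-\frac\theta4. \tag{14}$$

*First-order terms.* Set

$$\ell(h)=2\sum_j\langle x_j+Bt,h_j\rangle-\langle Bw,\sigma\rangle-\langle2g-b,h_i\rangle-\sum_j\pi_j\langle g,h_j\rangle .$$

The coefficient of $h_i$ is $2(r-Kr)-Bw-(2g-b)=0$, as required. Let

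$$c_j=\langle g,x_j-z\rangle+2\gamma(\pi_j-\|\pi\|_2^2),\qquad j=1,\dots,n.$$

For $j\ne i$, the number $-c_j$ is the derivative of the expression maximized by $\pi$, in the direction from $\pi$ to the $j$-th vertex. This is seen by taking $l=i$ and $h=0$ in $\Lambda_1$. Thus $c_j\ge0$ for $j\ne i$. Direct substitution gives

$$\Lambda_1-\ell(h)=\Lambda_0-\sum_j(\pi'_j-\pi_j)\langle g,h_j\rangle,$$

where

$$\Lambda_0=-\sum_j\pi'_jc_j-2\langle g,x_l-x_i\rangle-2\langle g,h_l-h_i\rangle+\langle b,d_y-h_i\rangle .$$

By (12),

$$\Lambda_1-\ell(h)\le\Lambda_0+\sqrt{2\gamma/\tau}\,\|d_\pi\|_2|h|\le\Lambda_0+\frac\gamma2\|d_\pi\|_2^2+\frac{|h|^2}\tau. \tag{15}$$

If $l=i$, the last three terms of $\Lambda_0$ vanish and $\pi'_i=0$, so $\Lambda_0\le0$.

Suppose $l\ne i$, and let $\eta=\langle g,z-x_i\rangle=\langle g,Kr\rangle$. By Proposition 3(b), (12) and $2\|b\|^2\le16\|Kr\|^2+16\|w\|^2$,

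$$\eta\ge\langle r,Kr\rangle-2\|w\|\|Kr\|\ge19\|Kr\|^2+10\gamma-\|w\|^2\ge2\|b\|^2+7\gamma\ge0 .$$

We have $c_i\ge-\eta-2\gamma$, while $c_l\ge0$ implies $\langle g,x_l-z\rangle\ge-2\gamma$. The four terms of $\Lambda_0$ are therefore at most, respectively,

$$\eta+2\gamma,\qquad4\gamma-2\eta,\qquad\gamma+\frac{4|h|^2}\tau,\qquad2\|b\|^2+\frac{\|d_y\|^2+\|h_i\|^2}4,$$

where the third bound uses (12). Adding them, we conclude that in both cases

$$\Lambda_0\le\frac\theta4+\Big(\frac4\tau+\frac\omega2\Big)|h|^2. \tag{16}$$

Inequalities (13)–(16) give (11), because $5/\tau+52\omega\le6/\tau$. $\square$

### 4.3 Smoothing

Let $P(x)\doteq\max_{i,\pi}Q_{i,\pi}(x)$. We smooth $P$ from above by a double envelope in the manner of Lasry and Lions [11].

**Proposition 6** *There is a function $f_0\in\mathcal F(1/48,4L)$ on $(\mathcal Y^n,|\cdot|)$ such that $P\le f_0\le2P$, and whose minimizer over block $i$, for any values of the other blocks, is the point $z-Kr$ of Proposition 5.*

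**Proof.** If the blocks $x_j$, $j\ne i$, in Proposition 5 are zero, then $x=0$ and $\ell=0$. Hence $P(h)\le L|h|^2$ for all $h$. By Proposition 4, $\tilde P=P-|\cdot|^2/96$ is a maximum of nonnegative quadratic forms, so it is convex. With $\alpha=2L-1/96>L$, define

$$\hat P(v)=\sup_h\big(\tilde P(v+h)-\alpha|h|^2\big),\qquad f_0(x)=\frac{|x|^2}{96}+\min_v\big(\hat P(v)+\alpha|x-v|^2\big).$$

The function $\hat P$ is finite and convex. The minimum above is its Moreau envelope, which is convex with $2\alpha$-Lipschitz gradient [12]. Thus $f_0\in\mathcal F(1/48,4L)$.

A function $c+\alpha|\cdot-v|^2$ lies above $\tilde P$ exactly when $c\ge\hat P(v)$. Therefore $f_0$ is the pointwise infimum of all majorants of $P$ of the form $2L|\cdot|^2$ plus an affine function. In particular $f_0\ge P$. Since the forms are nonnegative,

$$P(x+h)\le2P(x)+2P(h)\le2P(x)+2L|h|^2,$$

and this majorant shows that $f_0(x)\le2P(x)$.

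Now let $x$ be as in Proposition 5. By (11), another such majorant gives

$$f_0(x+h)\le P(x)+\ell(h)+2L|h|^2,$$

with equality at $h=0$ because $f_0\ge P$. The derivative of $f_0$ at $x$ is thus $\ell$, which vanishes on block $i$. By strong convexity, $x_i$ is the unique block minimizer. $\square$

## 5 Optimality of the rate

### 5.1 What a method can learn in $k$ rounds

Using a basis of $X$ that is orthonormal for $|\cdot|$, we regard the elements of $\mathcal Y=X^J$ as matrices with $J$ columns. Then $|\cdot|$ is the Frobenius norm, and operators on $X$ act by left multiplication. Let $e$ be the first unit vector of $\mathbb R^J$, and put $\bar a\doteq ae^\top$. For a subspace $T\subseteq\mathbb R^J$, define the subspaces

$$W_l(T)\doteq\{ve^\top+Y:\ v\in V_l,\ \text{all rows of }Y\text{ lie in }T\}.$$

**Definition 2** A strongly convex function on $\mathcal Y^n$ has the *chain property* if, for all $T$, $i$ and $l<k$, its minimizer over block $i$ lies in $W_{l+1}(T)$ whenever all other blocks lie in $W_l(T)$.

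We hide such a function by a random rotation. This device is standard (see, e.g., [23]), and the use of fresh Gaussian vectors below is akin to the block Krylov reduction of [4].

**Proposition 7** *Let $J=20n(n_c+1)\dim X$, and let $\tilde f$ have the chain property. For every parallel CM method with at most $k$ rounds and $n_c$ calls, there is a linear isometry $U:(\mathcal Y,|\cdot|)\to\mathbb R^{J\dim X}$ such that its output on $f(x)=\tilde f(U^{-1}x_1,\dots,U^{-1}x_n)$ satisfies, with probability at least $9/10$,*

$$|U^{-1}\hat x_j-\bar a|^2\ge\frac12\min_{v\in V_k}|v-a|^2,\qquad j=1,\dots,n.$$

**Proof.** Draw $U$ uniformly at random. By Fubini's theorem, it suffices to prove the probability bound for each fixed value of the method's seed.

Answering a call requires applying $U^{-1}$ to the $n$ blocks of the query and, for a block call, applying $U$ to a block minimizer of $\tilde f$. We also apply $U^{-1}$ to the blocks of $\hat x$. We reveal $U$ only as needed, and let $\mathcal S\subseteq\mathcal Y$ be the subspace on which it has been revealed. By invariance of the uniform distribution, given everything revealed so far, $U$ restricts to a uniformly random isometry from $\mathcal S^\perp$ onto $(U\mathcal S)^\perp$.

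Applying $U$ to a known vector adds that vector to $\mathcal S$. When $U^{-1}$ is applied to a known vector, the component of that vector in $(U\mathcal S)^\perp$, if nonzero, is sent to a uniformly random direction of $\mathcal S^\perp$. We may generate this direction by projecting a fresh standard Gaussian matrix $Z$ onto $\mathcal S^\perp$. The new $\mathcal S$ is then contained in $\mathcal S+\operatorname{span}(Z)$.

At most $n(n_c+1)$ Gaussian matrices are needed, and they can be drawn in advance. Let $T$ be the span of all their rows, so that each of them lies in $W_0(T)$. We claim that $\mathcal S\subseteq W_l(T)$ as long as at most $l$ rounds have been answered. Applications of $U^{-1}$ preserve this inclusion. In round $l+1$ we first apply $U^{-1}$ to all queries, and the chain property then places all block minimizers in $W_{l+1}(T)$. The claim follows by induction, and so $U^{-1}\hat x_j\in W_k(T)$ for all $j$.

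Let $\Theta$ be the orthogonal projector onto $T^\perp$. The law of $T$ is rotation invariant and $\dim T\le J/20$, so $\mathbb E\|(I-\Theta)e\|_2^2\le1/20$. By Markov's inequality, $\|\Theta e\|_2^2\ge1/2$ with probability at least $9/10$. Finally, for $ve^\top+Y\in W_k(T)$,

$$|ve^\top+Y-\bar a|\ge|(ve^\top+Y-\bar a)\Theta|=|v-a|\,\|\Theta e\|_2 .\qquad\square$$

### 5.2 The main result

**Proposition 8** *There are absolute constants $\kappa_0$ and $C_0$ with the following property. Let $n\ge2$, $\kappa=M/m\ge\kappa_0$, and $k,n_c\ge1$. For a common block dimension at most $20n(n_c+1)(k+2)^2$, and for every parallel CM method with at most $k$ rounds and $n_c$ calls, there is $f\in\mathcal F(m,M)$ with $f(0)>f^*$ such that, with probability at least $9/10$,*

$$f(\hat x)-f^*\ge10^{-4}\exp\Big(-\frac{C_0\,k}{\kappa\min\{n,\kappa\}}\Big)\,(f(0)-f^*). \tag{17}$$

*Consequently, for $\varepsilon\le10^{-8}$, the least number of rounds with which a parallel CM method can ensure $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$ with probability at least $1/2$, in all dimensions, is*

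$$\Theta\big(\kappa\min\{n,\kappa\}\log(1/\varepsilon)\big).$$

*This holds both on $\mathcal F(m,M)$ and under Assumption 2 with $0\in\operatorname{dom}f$, and the method of Section 3 with $\beta=1/2$ attains it.*

**Proof.** Let $C_1=1.2\cdot10^8$, $\kappa_0=2C_1$ and $\rho=C_1/\kappa$. Take $J$ as in Proposition 7 and $f_0$ as in Proposition 6, and set

$$\tilde f(x)=f_0(x_1-\bar a,\dots,x_n-\bar a).$$

The ratio of its smoothness and strong convexity constants is $192L=1152/\tau\le\kappa$, so $48m\tilde f\in\mathcal F(m,M)$. Scaling changes neither block minimizers nor relative errors, so we omit the factor $48m$ in the estimates.

By Proposition 6 and (10), the minimizer of $\tilde f$ over block $i$ has the form

$$z-K(z-u)-KAu+KA\bar a,$$

where $z$ and $u$ are affine combinations of the other blocks. Left multiplication keeps the rows of a matrix in $T$. Hence Proposition 3(c) shows that $\tilde f$ has the chain property.

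By Propositions 3(d), 4 and 6, we have $\min\tilde f=0$ and

$$0<\tilde f(0)\le4n\langle a,Aa\rangle\le\frac{16n\|a\|^2}\omega,\qquad\tilde f(x)\ge\frac1{96}\sum_j|x_j-\bar a|^2 .$$

By (7) and Proposition 3(d), $|v-a|^2\ge q^{2k}\|a\|^2/(2\omega)$ for $v\in V_k$. The function $f$ given by Proposition 7 thus satisfies, with probability at least $9/10$,

$$f(\hat x)\ge\frac{n\,q^{2k}\|a\|^2}{384\,\omega}\ge\frac{q^{2k}}{6144}f(0).$$

Since $\delta\le1/2$, we have $q^{2k}\ge e^{-4\delta k}$. Also $\delta\le\max\{400\rho/n,\rho^2\}\le C_1^2/\chi$. This proves (17) with $C_0=4C_1^2$.

For $\varepsilon\le10^{-8}$, inequality (17) forces $k\ge\frac\chi{2C_0}\log(1/\varepsilon)$. The matching upper bound is Proposition 2(a). $\square$

### 5.3 Consequences

*Parallel speedup.* Minimizing over one uniformly random block decreases $f$ by $\Delta/n\ge(f(x)-f^*)/(n\kappa)$ in expectation. A single worker therefore needs $O(n\kappa\log(1/\varepsilon))$ rounds. By Proposition 8, the best possible improvement on this guarantee, with any number of workers, is a factor of order $\max\{1,n/\kappa\}$.

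*Convex functions.* For $k\ge n\max\{n,\kappa_0\}$, take $\kappa=k/n$ in (17), so that $\chi=k$. Let $R_0$ be the largest distance from the minimizer to a point of the initial sublevel set. Since $f(0)-f^*\ge mR_0^2/2$, the error after $k$ rounds is $\Omega(nMR_0^2/k)$. The known sublinear rate of the averaged parallel method [16] is thus optimal in this range.

*Twice differentiable functions.* Our function has a Lipschitz gradient, whereas [3] assumes two derivatives. For deterministic methods the lower bound also holds for $C^\infty$ functions, with different constants. To see this, apply Proposition 8 with $(2m,M/2)$. Mark $0$, $\hat x$, the minimizer, the points of the value calls, and the points obtained by inserting each returned block minimizer into its query. Mollification preserves $\mathcal F(2m,M/2)$ and changes values and gradients at these finitely many points by arbitrarily small amounts. Restore them by adding affine functions multiplied by fixed smooth bumps. The added Hessian is arbitrarily small, so the new function lies in $\mathcal F(m,M)$, and it produces the same run and the same error.

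## 6 Application to group Lasso and Ridge regression

Let $\Phi=[\Phi_1\ \cdots\ \Phi_n]$ be a regressor matrix and $y$ a data vector, and consider

$$f(x)=\frac12\|y-\Phi x\|_2^2+\sum_{i=1}^n\big(\lambda_1\|x_i\|_2^2+\lambda_2\|x_i\|_2\big),\qquad\lambda_1,\lambda_2\ge0. \tag{18}$$

For $\lambda_1>0$, which covers the group Elastic Net and group Ridge regression, Proposition 2(a) applies with

$$m=2\lambda_1+\lambda_{\min}(\Phi^\top\Phi),\qquad m_b=2\lambda_1+\min_i\lambda_{\min}(\Phi_i^\top\Phi_i),\qquad M=2\lambda_1+\|\Phi\|_2^2 .$$

### 6.1 Group Lasso

For $\lambda_1=0$, the analysis in [3] gives convergence without a rate. A linear rate follows from the error bound for the group Lasso, which is due to Tseng [21]. We include a short proof of the form we need.

**Proposition 9** *For $\lambda_1=0$, $\lambda_2>0$ and any $\Phi$, Proposition 2(b) applies to (18). In particular, the objective values of the parallel method converge linearly.*

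**Proof.** Let $x^*$ be a minimizer, and let $g_i=\Phi_i^\top(y-\Phi x^*)/\lambda_2$, which is a subgradient of $\|\cdot\|_2$ at $x_i^*$. Then

$$f(x)-f^*=\frac12\|\Phi(x-x^*)\|_2^2+\lambda_2\sum_i\big(\|x_i\|_2-g_i^\top x_i\big).$$

The $i$-th summand is nonnegative and vanishes exactly on a set $\mathcal C_i$, which is $\{0\}$ if $\|g_i\|_2<1$ and the ray through $g_i$ if $\|g_i\|_2=1$. In the second case,

$$\operatorname{dist}(x_i,\mathcal C_i)^2\le\big\|x_i-\|x_i\|_2\,g_i\big\|_2^2=2\|x_i\|_2\big(\|x_i\|_2-g_i^\top x_i\big).$$

In the first case the same bound on the squared distance holds with $2$ replaced by $1/(1-\|g_i\|_2)$. The solution set is the polyhedron $\{x:\Phi x=\Phi x^*,\ x_i\in\mathcal C_i\ \forall i\}$. By Hoffman's bound [8], the distance to it is at most a constant times $\|\Phi(x-x^*)\|_2+\sum_i\operatorname{dist}(x_i,\mathcal C_i)$. Since the sublevel sets are bounded, the growth condition follows. $\square$

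### 6.2 Ridge regression and quadratic functions

For $\lambda_2=0$ the objective is quadratic, and the complexity is of a different order.

**Proposition 10** *Let $n\ge2$, $\kappa\ge100$ and $\varepsilon\le10^{-8}$. On the quadratic functions in $\mathcal F(m,M)$, the least number of rounds, in the sense of Proposition 8, is $\Theta(\sqrt\chi\log(1/\varepsilon))$.*

**Proof.** Let $F$ be the Hessian and $F_d$ its block diagonal part, so that $\xi(x)-x=-F_d^{-1}F(x-x^*)$. Both matrices lie between $mI$ and $MI$, and $F\preceq nF_d$. The spectrum of $F_d^{-1}F$ is thus contained in $[1/\kappa,\min\{n,\kappa\}]$, as in [22, 9]. The classical Chebyshev iteration on this interval uses one round per step, and after $k$ steps it has relative error at most $4\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^{2k}$.

For the lower bound, redefine

$$L=\kappa/20,\qquad\omega=\tfrac12\min\{n,L\},\qquad\delta=(\omega L)^{-1/2}\le\tfrac12,\qquad q=1-\delta .$$

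Let $a=(1,q,q^2,\dots)$, and let $A$ be the compression of $\frac\omega4(I-qS)(I-qS)^\top$ to $X=V_k+\operatorname{span}(a)$. Then

$$\frac1{4L}I\preceq A\preceq\omega I,\qquad AV_l\subseteq V_{l+1}\ \ (l<k),\qquad Aa\in V_1,\qquad\langle a,Aa\rangle\le\frac{\|a\|^2}L .$$

Define $|\cdot|$ from $H=I+A^{-1}$ as before. Both $\|v\|^2$ and $\langle v,Av\rangle$ lie between $|v|^2$ and $5L|v|^2$. With $\bar x$ the mean of the blocks, let

$$\begin{aligned}f_0(x)&=\sum_j\|x_j\|^2+\frac1{n-1}\sum_{i\ne j}\langle x_i,(A-I)x_j\rangle\\&=n\langle\bar x,A\bar x\rangle+\sum_j\Big\langle x_j-\bar x,\frac{nI-A}{n-1}(x_j-\bar x)\Big\rangle .\end{aligned}$$

Since $\frac12I\preceq\frac{nI-A}{n-1}\preceq2I$, we have $\frac12|x|^2\le f_0(x)\le10L|x|^2$, so the condition number is at most $\kappa$.

After translation by $\bar a$, the block minimizer is $u-Au+A\bar a$, where $u$ is the mean of the other blocks. The chain property therefore holds. The initial error is at most $n\|a\|^2/L$. The proof of Proposition 7 uses nothing but the chain property, so it gives an output error of at least $nq^{2k}\|a\|^2/(20L)$ with probability at least $9/10$. The relative error is then at least $e^{-4\delta k}/20$, and $\delta\le30/\sqrt\chi$. $\square$

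## 7 Conclusions

We have shown that parallel block coordinate minimization of smooth and strongly convex functions has round complexity $\Theta(\kappa\min\{n,\kappa\}\log(1/\varepsilon))$. The rate in [3] is of optimal order for $n\le\kappa$. For larger $n$, the backtracking rule of [3] achieves a better rate, which is independent of $n$ and is again optimal. Quadratic functions allow a square-root acceleration, while general functions allow none.

The lower bounds are worst-case statements with large absolute constants. They require high-dimensional blocks, and they concern methods that see the objective only through block minimizers and values. They do not restrict methods that compute gradients or use the regression data directly. The optimal number of rounds when $n>\kappa$ and only a limited number of workers is available is not determined here.
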